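# DENSITY ESTIMATION BEYOND THE I.I.D. RATE FOR A TRANSFORMED LONG-RANGE DEPENDENT LINEAR PROCESS WITH ONE-SIDED INNOVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_t=G(X_t)$, where $\{X_t\}$ is a linear process with covariances decaying like $t^{-\theta}$, $0<\theta<1$, and $G$ is an unknown increasing bi-Lipschitz function of Hölder smoothness $s+1$, $s\ge1$. Locally, the marginal density of $Y_t$ is an arbitrary positive function of smoothness $s$. When the dependence is not very strong, the kernel estimator behaves as for i.i.d. data. We ask whether the i.i.d. rate is then the best possible. We assume that the coefficients are completely monotone and that the innovations are bounded below, with density at least of order $x^{\delta-1}$ at distance $x$ from the endpoint. Under standard further conditions on the innovations, we construct an estimator whose integrated absolute error on a compact interval is at most of order $n^{-s/(1+(s+1)\delta)}$ plus the standard deviation of the sample mean. It uses neither the coefficients nor the innovation law. For gamma innovations of shape $\delta$ we determine the minimax exponent. It exceeds the i.i.d. exponent exactly when $\theta>2s/(2s+1)$ and $\delta<2s/(s+1)$.

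*Key words and phrases:* Density estimation, long-range dependence, linear process, unknown transformation, one-sided innovations, minimax rate.

## 1. Introduction

A density of smoothness $s$ can be estimated from $n$ i.i.d. observations at the rate $n^{-s/(2s+1)}$ and no faster. See Bretagnolle and Huber (1979) and Stone (1980). Work on dependent observations has mostly asked how much dependence the kernel estimator tolerates before this rate is lost.

For long-range dependent processes the answer is a dichotomy, found by Hall and Hart (1990), Ho (1996), Ho and Hsing (1996) and Honda (2000), and refined by Wu and Mielniczuk (2002). Take a second order kernel with bandwidth of order $n^{-1/5}$, and a linear process whose covariances decay like $t^{-\theta}$. If $\theta<4/5$, a term proportional to the sample mean dominates the error. If $\theta>4/5$, Honda's theorem gives the same limit law as for i.i.d. data.

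For the linear process itself the rate $n^{-2/5}$ is no real barrier, because its marginal density is an infinite convolution and so is very smooth. Schick and Wefelmeyer (2007, 2008) exploited this structure under weak dependence to obtain parametric and nearly parametric rates. However, Remark 2.2 of Honda (2000) extends his theorem to $Y_t=G(X_t)$ with $G$ increasing. If $G$ is unknown, the marginal density of $Y_t$ has no special structure and the kernel estimator still behaves as for i.i.d. data. Is the i.i.d. rate optimal in this model? For the related copula-based Markov models, Chen *et al.* (2009) used the dependence to reduce the asymptotic variance of the estimated marginal distribution function. We know of no result on improving the rate for the density.

We show that the answer depends on the innovation law, which has no influence on the rate in Honda's theorem. If the innovations are bounded below, each observation lies above a boundary determined by its past. This boundary depends on $G^{-1}$, which has one derivative more than the density. For $s=2$, completely monotone coefficients, and uniform or exponential innovations, we obtain the rate $n^{-\theta/2}$, up to a slowly varying factor, for every $\theta\in(0,1)$. Thus the threshold $4/5$ disappears.

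Several ingredients come from earlier work. Davis and McCormick (1989) and Feigin and Resnick (1994) used positivity of the innovations to estimate finite autoregressions. The rate $n^{-k/(1+k\delta)}$ for a boundary of smoothness $k$ is known from regression; see Korostelev and Tsybakov (1993), Hall and Van Keilegom (2009) and Jirak *et al.* (2014). Neumeyer *et al.* (2020) added a parametric transformation of the response. Our selection rule is in the spirit of Birgé (2006), and our last step is the transformation kernel estimator of Wand *et al.* (1991) and Ruppert and Cline (1994). The new difficulty is that the boundary involves an unknown function, an unknown infinite filter and the unobserved past, and that the derivative of the function has to be recovered from it.

We consider

$$X_t=\sum_{j=0}^\infty a_j\epsilon_{t-j},\qquad a_0=1,\quad a_j=j^{-(1+\theta)/2}L(j),\quad 0<\theta<1, \tag{1.1}$$

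where $L$ is slowly varying and the $\epsilon_t$ are i.i.d. with mean 0, variance 1 and characteristic function $\phi$. The standard deviation of $\bar X=n^{-1}\sum_{t=1}^nX_t$ is of order $\sigma_n=n^{-\theta/2}L(n)$. Let $f$ and $F$ be the density and distribution function of $X_t$. We observe $Y_t=G(X_t)$, $1\le t\le n$. With $H=G^{-1}$, the density of $Y_t$ is

$$p(y)=f(H(y))H'(y). \tag{1.2}$$

We estimate $p$ on a fixed compact interval $I$ of positive length.

Fix $s\ge1$ and $M\ge2$. Let $\|\cdot\|_s$ be the usual Hölder norm, which bounds the derivatives up to the largest integer order $k<s$ and the $(s-k)$-Hölder constant of the $k$-th derivative. We make three assumptions.

**(A1)** $a_j=\int_{[0,1]}x^j\nu(dx)$ for a probability measure $\nu$.

**(A2)** $\epsilon_t=\eta_t-\mu$, where $\eta_t$ has a density $g$ on $(0,\infty)$ and $E\eta_t^{s+3}<\infty$. For some positive $\delta,\delta_0,c_0,C$,

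$$g(x)\ge c_0x^{\delta-1}\quad(0<x<c_0),\qquad |\phi(u)|\le C(1+|u|)^{-\delta_0}.$$

**(A3)** $H\in\mathcal H=\{T:\ |T(0)|\le M,\ T'\ge1/M,\ \|T'\|_s\le M\}$.

(A1) holds for FARIMA$(0,d,0)$ with $d=(1-\theta)/2$, and for $a_j=(j+1)^{-(1+\theta)/2}$. The bound on $\phi$ is Honda's condition. Uniform and exponential innovations satisfy (A2) with $\delta=1$, and gamma innovations of shape $\delta$ satisfy it with $\delta_0=\delta$. Since $f$ is smooth and positive (Lemma 3.3), every positive function of smoothness $s$ on $I$ with integral less than 1 has the form (1.2) when $M$ is large enough.

We now define the estimator. By a theorem of Kaluza (1928), see also Horn (1970), (A1) implies

$$\Big(\sum_{j\ge0}a_jz^j\Big)^{-1}=1-\sum_{j\ge1}w_jz^j,\qquad w_j=\int_{[0,1]}x^{j-1}\nu^*(dx),$$

for a finite nonnegative measure $\nu^*$. We have $\sum w_j=1$ because $\sum a_j=\infty$. Hence

$$H(Y_t)=\sum_{j=1}^{t-1}w_jH(Y_{t-j})+q^0_t+\eta_t,\qquad q_t^0=\sum_{k\ge0}w_{t+k}X_{-k}-\mu. \tag{1.3}$$

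Let $\mathcal M_n$ be the set of vectors $(\int x^{t-1}\lambda(dx))_{t=1}^n$, where $\lambda$ is a signed measure on $[0,1]$ of total variation at most $n$. Let $\mathcal W_n$ consist of the members of $\mathcal M_n$ with nonnegative entries summing to at most 1. For $\xi=(T,v,q)\in\Xi_n=\mathcal H\times\mathcal W_n\times\mathcal M_n$ define the boundary

$$b_t(\xi)=T^{-1}\Big(\sum_{j=1}^{t-1}v_jT(Y_{t-j})+q_t\Big).$$

Put $\rho=s/(s+1)$, $\psi(x)=\min(x^+,1)^\rho$, and

$$\mathcal A=\{\xi\in\Xi_n: b_t(\xi)<Y_t\text{ for all }t\le n\},\qquad \Gamma(\xi)=\sup_{\xi'\in\mathcal A}\frac1n\sum_{t=1}^n\psi(b_t(\xi')-b_t(\xi)).$$

Choose $\hat\xi\in\mathcal A$ with $\Gamma(\hat\xi)\le\inf_{\mathcal A}\Gamma+1/n$, and let $\hat H$ be its first component. If $\mathcal A$ is empty, put $\hat H(y)=y$. The choice can be made measurably within a countable dense subset of $\Xi_n$, since $b_t$ is continuous in $\xi$ and the inequalities defining $\mathcal A$ are strict. Finally, set

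$$\hat p(y)=\frac{\hat H'(y)}{n}\sum_{t=1}^nK_h(\hat H(Y_t)-\hat H(y)),\qquad K_h(u)=\frac1hK\Big(\frac uh\Big),\quad h=(\log n)^{-3}. \tag{1.4}$$

Here $K$ is an even flat-top kernel (Politis and Romano (1999)). Its Fourier transform equals 1 on $[-1,1]$, and $|K(u)|+|K'(u)|\le C\exp(-|u|^{1/2})$. A compactly supported transform of Gevrey order less than 2 gives such a kernel. Note that $\hat p$ depends on the model only through $s$ and $M$.

Hereafter $c$ and $C$ are positive constants that do not depend on $n$ or $H$. The symbols $O_P$ and $o_P$ are uniform in $H\in\mathcal H$, with $\{a_j\}$ and $g$ fixed. Section 2 contains the theorems and their proofs, and Section 3 contains three technical lemmas.

## 2. Rates of convergence

Put

$$\bar\delta=\max\{\delta,\rho\},\qquad r_n=n^{-s/(1+(s+1)\bar\delta)}.$$

THEOREM 2.1. *Assume* (1.1) *and* (A1)–(A3). *Then*

$$\inf_{\alpha}\int_I|\hat H'(y)-\alpha H'(y)|\,dy=O_P(r_n), \tag{2.1}$$

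$$\int_I\big|\hat p(y)-p(y)+\bar Xf'(H(y))H'(y)\big|\,dy=O_P(r_n)+o_P(\sigma_n). \tag{2.2}$$

*In particular,* $\int_I|\hat p-p|=O_P(n^{-s/(1+(s+1)\delta)}+\sigma_n)$.

The next theorem gives lower bounds. They apply even to estimators that know the coefficients and the innovation law.

THEOREM 2.2. *Assume* (1.1) *and* (A1), *and let* $\eta_t$ *have the gamma law with shape* $\delta$ *and variance* 1. *Let* $t_n$ *be either*

$$\text{(a)}\ \ n^{-s/(1+\min\{2s,(s+1)\delta\})}\qquad\text{or}\qquad\text{(b)}\ \ n^{-\theta/2-\kappa}\ \text{ with any fixed }\kappa>0.$$

*Then for some* $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde p}\ \sup_{H\in\mathcal H}P\Big(\int_I|\tilde p-p|\ge ct_n\Big)\ge\frac12,$$

*where the infimum is over all estimators.*

The ordinary kernel estimator has error $O_P(n^{-s/(2s+1)}+\sigma_n)$, by Lemma 3.3(iii). Together with the two theorems this gives the following result.

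COROLLARY 2.1. *In the setting of Theorem* 2.2, *the supremum of the exponents* $\kappa$ *for which some estimator satisfies* $\int_I|\tilde p-p|=O_P(n^{-\kappa})$ *is*

$$\kappa^*=\min\Big\{\frac\theta2,\ \frac{s}{1+\min\{2s,(s+1)\delta\}}\Big\}.$$

*When the second entry is strictly the smaller,* $n^{-\kappa^*}$ *is the exact minimax order.*

*Remark* 2.1. For i.i.d. samples from the same densities (1.2) the exponent is $s/(2s+1)$, because the densities used to prove Theorem 2.2(a) are the classical perturbations of $f$. Thus gamma innovations allow a better exponent exactly when $\theta>2s/(2s+1)$ and $\delta<2s/(s+1)$. Infinite Fisher information, which occurs for all $\delta\le2$, is not sufficient.

*Remark* 2.2. For $s=2$,

$$\kappa^*=\begin{cases}\min\{\theta/2,\ 2/5\},&\delta\ge4/3,\\ \min\{\theta/2,\ 2/(1+3\delta)\},&1<\delta<4/3,\\ \theta/2,&\delta\le1.\end{cases}$$

In the last case the sample mean term in (2.2) dominates for every $\theta$. The proof of Theorem 2.2(b) uses only translations. So in that case an arbitrary twice differentiable density has the same minimax exponent as a location parameter.

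*Remark* 2.3. The results concern the integrated error. We make no claim about pointwise rates or about the cost of computing $\hat\xi$. The term $\sigma_n$ is shown to be unavoidable only up to a factor $n^{o(1)}$.

We introduce some notation for the proofs. Let $\mathcal S_t$ be the $\sigma$-field generated by $\epsilon_t,\epsilon_{t-1},\dots$, and put $\bar X_{t,k}=\sum_{j\ge k}a_j\epsilon_{t-j}$. Define $\tau$ by $\tau^\rho=r_n$. Then $\tau\ge1/n$ and $n\tau^{\bar\delta}=\tau^{-1/(s+1)}$.

Let $\xi_0=(H,w,q^0)$. The vector $q^0$ is generated by the measure $(\sum_kx^kX_{-k})\nu^*(dx)$ together with a mass $-\mu$ at 1. Its total variation is at most $\sum_kw_{k+1}|X_{-k}|+\mu$, which has finite mean. Hence (1.3) gives

$$P(\xi_0\in\mathcal A)\to1. \tag{2.3}$$

The true boundary is $b_t=b_t(\xi_0)=G(B_t)$, where $B_t=X_t-\eta_t$ is $\mathcal S_{t-1}$-measurable. For $\xi=(T,v,q)$ put

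$$\Delta_t(\xi)=T(b_t)-T(b_t(\xi))=T(b_t)-\sum_{j=1}^{t-1}v_jT(Y_{t-j})-q_t. \tag{2.4}$$

This has the sign of $b_t-b_t(\xi)$, and the same size up to a factor $M$. The function $\psi$ is nondecreasing and subadditive, and $\psi(Mx)\le M\psi(x)$.

By Lemma 3.2, $\Xi_n$ splits into at most $\exp(E_n)$ cells, where $E_n=Cn\tau^{\bar\delta}\to\infty$. Fix a nonrandom representative $\bar\xi=(\bar T,\bar v,\bar q)$ in each cell. With $W(y)=(1+|y|)^{s+3}$, every $\xi$ in the cell of $\bar\xi$ satisfies

$$|\Delta_t(\xi)-\Delta_t(\bar\xi)|\le\tau V_t(\bar\xi),\qquad V_t(\bar\xi)=1+W(b_t)+\sum_{j=1}^{t-1}\Big(\bar v_j+\frac Mn\Big)W(Y_{t-j}). \tag{2.5}$$

We have $n^{-1}\sum_tV_t(\bar\xi)\le1+n^{-1}\sum_t\{W(b_t)+(1+M)W(Y_t)\}$, and the right-hand side has bounded mean. Jensen's inequality therefore gives

$$\max_{\bar\xi}\frac1n\sum_{t=1}^n\psi(\tau V_t(\bar\xi))=O_P(r_n). \tag{2.6}$$

For any $T\in\mathcal H$, the function $D=T\circ G$ satisfies $M^{-2}\le D'\le M^2$ and $\|D'\|_s\le C$. Let $J$ be a compact interval containing the 1-neighborhood of $H(I)$ for all $H\in\mathcal H$. For an interval $Q$ write

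$$\operatorname{osc}(D';Q)=\inf_\alpha\int_Q|D'-\alpha|.$$

PROOF OF THEOREM 2.1. Put $D=\hat H\circ G$. We show in Lemma 2.2 below that

$$\operatorname{osc}(D';J)=O_P(r_n). \tag{2.7}$$

The substitution $z=H(y)$ then gives (2.1).

Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and put $R_n=F_n-F+\bar Xf$. With $z=H(y)$ we have $\hat p(y)=H'(y)\{A_1(z)+A_2(z)+A_3(z)\}$. Here $A_1,A_2,A_3$ are the integrals of $D'(z)K_h(D(x)-D(z))$ with respect to $f(x)dx$, $-\bar Xf'(x)dx$ and $dR_n(x)$, respectively.

Integration by parts, the Cauchy–Schwarz inequality and Lemma 3.3(ii) give

$$\sup_z|A_3(z)|\le Ch^{-3/2}\Big(\int R_n^2\Big)^{1/2}=o_P(\sigma_n). \tag{2.8}$$

The function $(f'/D')\circ D^{-1}$ has a bounded Lipschitz constant because $s\ge1$. Substituting $u=D(x)$, we get

$$\sup_z|A_2(z)+\bar Xf'(z)|\le Ch|\bar X|=o_P(\sigma_n). \tag{2.9}$$

It remains to treat $A_1$. Take $\alpha\in[M^{-2},M^2]$ attaining $\operatorname{osc}(D';J)$. Let $\ell$ be the affine function of slope $\alpha$ that agrees with $D$ at an endpoint of $J$. Then $\sup_J|D-\ell|\le\operatorname{osc}(D';J)$. Let $f_D$ and $f_\ell$ be the densities of the images of $f(x)dx$ under $D$ and $\ell$. Since $f_\ell$ is bounded and Lipschitz,

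$$\int_{D(J)}|f_D-f_\ell|=\int_J|\alpha f_\ell(\ell(x))-D'(x)f_\ell(D(x))|\,dx\le C\operatorname{osc}(D';J).$$

The set $D(J)$ contains the $M^{-2}$-neighborhood of $D(H(I))$. Hence

$$\begin{aligned}\int_{H(I)}|A_1-f|&=\int_{D(H(I))}|K_h*f_D-f_D|\\&\le\Big(1+\int|K|\Big)\int_{D(J)}|f_D-f_\ell|+2\int_{|u|>M^{-2}/h}|K|+C\sup|K_h*f_\ell-f_\ell|.\end{aligned} \tag{2.10}$$

The second term is $o(1/n)$ by the decay of $K$. The third is at most $C\int_{|u|>1/h}|Ee^{i\alpha uX_0}|du$, which is $o(1/n)$ by Lemma 3.3(i). Now (2.2) follows from (2.7)–(2.10).

For the last assertion, note that if $\delta<\bar\delta$ then $r_n=n^{-\rho}\le n^{-1/2}=o(\sigma_n)$. □

LEMMA 2.1. $\ n^{-1}\sum_{t=1}^n\psi(|\Delta_t(\hat\xi)|)=O_P(r_n)$.

PROOF. Fix a representative $\bar\xi$ and put $u_t=-\Delta_t(\bar\xi)-\tau V_t(\bar\xi)$. This variable is $\mathcal S_{t-1}$-measurable. If the cell of $\bar\xi$ contains some $\xi=(T,v,q)\in\mathcal A$, then for all $t\le n$,

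$$M^2\eta_t\ge T(Y_t)-T(b_t)>-\Delta_t(\xi)\ge u_t.$$

By (A2),

$$\pi_t:=P(M^2\eta_t\le u_t\mid\mathcal S_{t-1})\ge c\min(u_t^+,1)^{\bar\delta}.$$

Since $(1-\pi)e^\pi\le1$, the product $\prod_{t\le n}1\{M^2\eta_t>u_t\}e^{\pi_t}$ has expectation at most 1. We apply Markov's inequality and take a union over the cells. With probability at least $1-\exp(-E_n)$, every cell that meets $\mathcal A$ satisfies $\sum_t\pi_t\le2E_n$. As $\rho\le\bar\delta$, such a cell also satisfies

$$\frac1n\sum_t\psi(u_t)\le\Big(\frac1n\sum_t\min(u_t^+,1)^{\bar\delta}\Big)^{\rho/\bar\delta}\le Cr_n.$$

By (2.5), $-\Delta_t(\xi)\le u_t+2\tau V_t(\bar\xi)$. Together with (2.6) this yields

$$\Gamma(\xi_0)=\sup_{\xi\in\mathcal A}\frac1n\sum_t\psi(b_t(\xi)-b_t)=O_P(r_n).$$

On the event in (2.3), both $\hat\xi$ and $\xi_0$ belong to $\mathcal A$. Thus

$$\frac1n\sum_t\psi(b_t(\hat\xi)-b_t)\le\Gamma(\xi_0),\qquad \frac1n\sum_t\psi(b_t-b_t(\hat\xi))\le\Gamma(\hat\xi)\le\Gamma(\xi_0)+\frac1n.$$

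Adding the two bounds and using (2.4) proves the lemma. □

LEMMA 2.2. *The bound* (2.7) *holds.*

PROOF. Fix a representative $\bar\xi$. Put $\bar D=\bar T\circ G$ and $U_t=\psi(|\Delta_t(\bar\xi)|)$, and let $\sum'$ denote summation over even $t$ with $4\le t\le n$.

The variable $U_t\in[0,1]$ is $\mathcal S_{t-1}$-measurable, and $e^{-u}\le1-u/2$ on $[0,1]$. Hence $\exp\sum'\{\tfrac12E(U_t\mid\mathcal S_{t-3})-U_t\}$ has expectation at most 1. With probability at least $1-\exp(-E_n)$, all representatives therefore satisfy

$${\sum}'E(U_t\mid\mathcal S_{t-3})\le2{\sum}'U_t+4E_n. \tag{2.11}$$

Next we bound the conditional expectation from below. By (2.4),

$$\Delta_t(\bar\xi)=\bar D(B_t)-\sum_{j=1}^{t-1}\bar v_j\bar D(X_{t-j})-\bar q_t.$$

Given $\mathcal S_{t-3}$, regard this as a function of $(x,z)=(\eta_{t-1},\eta_{t-2})$. The density of this pair is bounded below on $Q_0^2$, where $Q_0=[c_0/3,2c_0/3]$. Up to additive constants,

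$$B_t=a_1x+a_2z+\bar X_{t,3},\qquad X_{t-1}=x+a_1z+\bar X_{t-1,2},$$

and the earlier $X$'s do not depend on $x$. Thus $\partial_x\Delta_t=a_1\bar D'(B_t)-\bar v_1\bar D'(X_{t-1})$, which has bounded $\|\cdot\|_s$-norm in $x$. Applying Lemma 3.1 for each fixed $z$, we get

$$E(U_t\mid\mathcal S_{t-3})\ge c\iint_{Q_0^2}|a_1\bar D'(B_t)-\bar v_1\bar D'(X_{t-1})|\,dx\,dz.$$

The map $(x,z)\mapsto(B_t,X_{t-1})$ has determinant $a_1^2-a_2$. This is minus the variance of $\nu$, and it is nonzero because $\{a_j\}$ is not geometric. So the image of $Q_0^2$ contains a square of fixed side $2r$. The first coordinate of its center is $\zeta_t=\bar X_{t,3}+\text{const}$. Change variables and integrate first over $B_t$ with $X_{t-1}$ fixed. This gives

$$E(U_t\mid\mathcal S_{t-3})\ge c\operatorname{osc}(\bar D';[\zeta_t-r,\zeta_t+r]). \tag{2.12}$$

Cover $J$ by intervals $J_1,\dots,J_k$ of length $r$, with consecutive ones overlapping in length $r/2$. If $\zeta_t\in J_i$, then $J_i\subset[\zeta_t-r,\zeta_t+r]$. By Lemma 3.3(i) and the ergodic theorem, $n^{-1}\sum'1\{\zeta_t\in J_i\}$ has a positive limit for each $i$. These frequencies do not depend on $H$ or $\bar\xi$.

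Now take for $\bar\xi$ the representative of the cell containing $\hat\xi$. By Lemma 2.1, (2.5) and (2.6), the right-hand side of (2.11) is $O_P(nr_n)$. Then (2.12) gives $\operatorname{osc}(\bar D';J_i)=O_P(r_n)$ for each $i$. Because of the overlaps, the optimal constants for consecutive intervals differ by $O_P(r_n)$. Hence $\operatorname{osc}(\bar D';J)=O_P(r_n)$.

Finally, $\sup_J|D-\bar D|\le C\tau$, so Lemma 3.1 gives $\int_J|D'-\bar D'|\le C\tau^\rho=Cr_n$. □

PROOF OF THEOREM 2.2. Here $g(x)$ is proportional to $x^{\delta-1}\exp(-\sqrt\delta\,x)$.

(a) Put $\gamma=\min\{\delta,2s/(s+1)\}$, $m=\lceil n^{1/(1+(s+1)\gamma)}\rceil$ and $l=|I|/m$. Let $y_0$ be the left endpoint of $I$. Take a nonzero smooth function $\Psi$ supported in $(0,1)$ with $|\Psi|\le1$. For $\omega\in\{0,1\}^m$ define

$$S_\omega(y)=d\sum_{k=1}^m\omega_k\Psi\Big(\frac{y-y_0}{l}-k+1\Big),\qquad d=c_1l^{s+1}.$$

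For small $c_1$, the function $H_\omega(y)=y+S_\omega(y)$ belongs to $\mathcal H$. The corresponding density is $p_\omega=f+fS_\omega'+O(d)$, and $\inf_If>0$. By the Varshamov–Gilbert bound there are $2^{m/8}$ vectors $\omega$ at mutual Hamming distances at least $m/8$. For large $n$, their densities are at mutual $L^1(I)$-distances at least $cc_1l^s$, which is of order $t_n$.

We let the statistician observe $(X_t)_{t\le0}$ as well, and write $P_\omega$ for the law of the enlarged data. Put

$$Z_t=Y_t-\sum_{j=1}^{t-1}w_jY_{t-j}-q_t^0+3d.$$

Let $P^*$ be the law under which $(X_t)_{t\le0}$ has its true distribution and $Z_1,\dots,Z_n$ are independent of it and i.i.d. with density $g$. Under $P_\omega$, (1.3) gives $Z_t=\eta_t+u(\eta_t)$, where

$$u=3d-S_\omega(Y_t)+\sum_{j=1}^{t-1}w_jS_\omega(Y_{t-j})\in[d,5d].$$

With the past fixed, $u'=-S_\omega'(Y_t)/(1+S_\omega'(Y_t))$. So $|u'|\le1/2$ and $u'^2\le Cd^{2s/(s+1)}\le Cd^\gamma$. The conditional Kullback–Leibler divergence at time $t$ is

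$$\begin{aligned}E\log\frac{g(\eta)}{(1+u')g(\eta+u)}\le E\Big\{\sqrt\delta\,u-(\delta-1)\log\Big(1+\frac u\eta\Big)-u'\Big\}+Cd^\gamma,\end{aligned} \tag{2.13}$$

where we used $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.

Suppose $\delta>1$. Integration by parts gives $Eu'=E\{u(\sqrt\delta-(\delta-1)/\eta)\}$. The expectation on the right of (2.13) thus equals

$$(\delta-1)E\{u/\eta-\log(1+u/\eta)\}\le CE\min\{d/\eta,(d/\eta)^2\}\le Cd^\gamma.$$

For $\delta<2$ the last step is a direct integration. For $\delta\ge2$ it follows from $\min(x,x^2)\le x^\gamma$ and $E\eta^{-\gamma}<\infty$.

Suppose $\delta\le1$, so that $\gamma=\delta$. Then $(1-\delta)E\log(1+5d/\eta)\le Cd^\delta$, and

$$-Eu'=\int_0^\infty(u(x)-u(0))g'(x)\,dx\le\int_0^\infty\min(4d,x)|g'(x)|\,dx\le Cd^\delta.$$

In both cases (2.13) is at most $Cd^\gamma$. The divergence of $P_\omega$ from $P^*$ is therefore at most $Cnd^\gamma\le Cc_1^\gamma m$. By Fano's inequality, any rule for identifying $\omega$ has average error probability at least

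$$1-\frac{Cc_1^\gamma m+\log2}{(m/8)\log2}.$$

This exceeds $1/2$ for small $c_1$ and large $n$, which proves (a). See Tsybakov (2009), Chapter 2, for the two inequalities used.

(b) We compare $H(y)=y$ with $H(y)=y-t_n$. Their densities are at $L^1(I)$-distance $(1+o(1))t_n\int_I|f'|$, and the integral is positive because $f$ is analytic and not constant. It suffices to show that the total variation distance between the laws of $(X_t)_{1\le t\le n}$ and $(X_t+t_n)_{1\le t\le n}$ tends to 0.

Put $\beta=(1+\theta)/2$ and $a(t)=\int x^t\nu(dx)$ for $t>0$. All derivatives of $a$ are monotone. The monotone density theorem (Bingham *et al.* (1987), Section 1.7) therefore gives

$$a^{(k)}(t)\sim(-1)^k(\beta)_k\,t^{-k}a(t),\qquad(\beta)_k=\beta(\beta+1)\cdots(\beta+k-1).$$

Write $g=\pi g_1+(1-\pi)g_2$, where $0<\pi<1$, $g_1$ and $g_2$ are densities, and $\sqrt{g_1}$ is smooth with compact support. Generate $\eta_{-j}$ from $g_1$ if $\chi_j=1$ and from $g_2$ otherwise, the $\chi_j$ being i.i.d. Bernoulli$(\pi)$.

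Let $N=\lceil n^{1+\kappa}\rceil$, and fix an integer $m$ with $\kappa m\min(\delta,1)>1$. Define

$$\Phi_i(t)=\sum_{iN\le j<(i+1)N}\chi_ja(t+j),\qquad i=1,\dots,m.$$

By the law of large numbers, for $0\le k<m$,

$$\frac{N^k\Phi_i^{(k)}(0)}{Na(N)}\to\pi(-1)^k(\beta)_k\int_i^{i+1}x^{-\beta-k}dx\quad\text{in probability.}$$

The limiting $m\times m$ matrix is nonsingular. Otherwise $x^{-\beta}$ times a nonzero polynomial in $1/x$ of degree less than $m$ would have a zero in each of $m$ disjoint intervals.

Hence, with probability tending to 1, there are numbers $z_i$, depending on $\chi$, such that $|z_i|\le Ct_n/(Na(N))$ and $\Phi=\sum z_i\Phi_i$ satisfies

$$\Phi(0)=t_n,\qquad\Phi^{(k)}(0)=0\quad(1\le k<m).$$

Since $|\Phi^{(m)}|\le CN^{-m}$ on $[0,\infty)$, the remainders $e_t=t_n-\Phi(t)$ satisfy $|e_t|\le Cn^{-\kappa m}$ for $1\le t\le n$.

Add $z_i\chi_j$ to $\epsilon_{-j}$ for $iN\le j<(i+1)N$. Also add $e_t-\sum_{j=1}^{t-1}w_je_{t-j}$ to $\epsilon_t$ for $1\le t\le n$. Together these changes increase each of $X_1,\dots,X_n$ by exactly $t_n$.

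Given $\chi$, the first change moves the law of the innovations by a squared Hellinger distance of at most

$$CN\max_iz_i^2\le Ct_n^2N^\theta/L^2(N)\to0.$$

Since $\int|g(x-u)-g(x)|dx\le C|u|^{\min(\delta,1)}$, the second change moves it by a total variation distance of at most $Cn^{1-\kappa m\min(\delta,1)}\to0$. This proves (b). □

## 3. Technical lemmas

The first lemma is an inequality of Gagliardo–Nirenberg type with an exponent below 1. It is the reason for the choice $\rho=s/(s+1)$ in the definition of $\hat\xi$.

LEMMA 3.1. *Let* $Q_0$ *be a compact interval and suppose* $\|\varphi'\|_s\le A$ *on* $Q_0$. *Then*

$$\int_{Q_0}|\varphi'|\le C\int_{Q_0}\min(|\varphi|,1)^\rho,$$

*where* $C$ *depends only on* $s$, $A$ *and* $|Q_0|$.

PROOF. Call the last integral $S$. If $\sup|\varphi|>1$, then $S\ge c$ because $\varphi$ is Lipschitz. In that case, and also when $S\ge|Q_0|^{s+1}$, the claim follows from $|\varphi'|\le A$. So assume $|\varphi|\le1$, and take $\kappa>0$ with $S+\kappa|Q_0|<|Q_0|^{s+1}$.

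By continuity in the radius, each point of $Q_0$ has a relatively open interval neighborhood $Q\subset Q_0$ such that

$$\int_Q(|\varphi|^\rho+\kappa)=l^{s+1},\qquad l=|Q|.$$

On $Q$, a Taylor polynomial $P$ of degree $\lceil s\rceil$ satisfies $|\varphi-P|\le Cl^{s+1}$ and $|\varphi'-P'|\le Cl^s$. Since $(s+1)\rho=s$, we get $l^{-1}\int_Q|P|^\rho\le Cl^s$. All quasi-norms on polynomials of a fixed degree are equivalent. After rescaling, this gives $\sup_Q|P|\le Cl^{s+1}$ and $\sup_Q|P'|\le Cl^s$. Therefore

$$\int_Q|\varphi'|\le Cl^{s+1}=C\int_Q(|\varphi|^\rho+\kappa).$$

A minimal finite subcover of $Q_0$ by such intervals covers each point at most twice. Sum over it and let $\kappa\to0$. □

LEMMA 3.2. *Let* $W(y)=(1+|y|)^{s+3}$ *and* $0<\tau\le1$. *The set* $\Xi_n$ *can be partitioned into at most* $\exp\{C(\tau^{-1/(s+1)}+\log^3n)\}$ *cells such that any two members* $(T,v,q)$ *and* $(\bar T,\bar v,\bar q)$ *of one cell satisfy*

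$$|T-\bar T|\le\tau W,\qquad\max_j|v_j-\bar v_j|\le n^{-2},\qquad\max_t|q_t-\bar q_t|\le n^{-2}.$$

PROOF. Since $|T(y)|\le M(1+|y|)$, the first inequality is automatic for $|y|\ge R=(2M/\tau)^{1/(s+2)}$. On a unit interval meeting $[-R,R]$ we need accuracy $\tau_k=\tau\min_{[k,k+1]}W$.

By the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner (1996), Theorem 2.7.1), the logarithm of the number of cells needed on that interval is at most $C\{\tau_k^{-1/(s+1)}+\log(2/\tau)\}$. The logarithmic term accounts for the value $T(k)$. The sum over $k$ is at most $C\tau^{-1/(s+1)}$.

It remains to treat $\mathcal M_n$, which contains $\mathcal W_n$. The first coordinate lies in $[-n,n]$. For $z=t-1\in[2^k,2^{k+1}]$, put $z_0=3\cdot2^{k-1}$. For $x=e^{-y}\in(0,1]$,

$$x^z=\sum_{i\ge0}e^{-yz_0}\frac{(yz_0)^i}{i!}\Big(1-\frac z{z_0}\Big)^i,\qquad\Big|1-\frac z{z_0}\Big|\le\frac13,$$

and the point $x=0$ contributes nothing. So on this block each member of $\mathcal M_n$ is a power series in $1-z/z_0$ with coefficients in $[-n,n]$. Truncate the series at degree $C\log n$ and round the coefficients to multiples of $n^{-2}/10$. This gives $\exp(C\log^2n)$ cells for each of the $O(\log n)$ blocks. □

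The last lemma collects facts about the linear process. Parts (ii) and (iii) are versions of known results, and we use the martingale decomposition of Ho and Hsing (1996) to prove them in the form needed here.

LEMMA 3.3. *Assume* (1.1) *and* (A1)–(A3).

(i) *For each* $k\ge0$ *there is* $\kappa>0$ *with* $|E\exp(iu\bar X_{t,k})|\le C\exp(-|u|^{1+\kappa})$. *The density of* $\bar X_{t,k}$ *is analytic and positive, and its derivatives are bounded.*

(ii) $E\int(F_n-F+\bar Xf)^2=O(n^{-\theta'})$ *for some* $\theta'>\theta$.

(iii) *Let* $\tilde p$ *be the ordinary kernel estimator based on* $Y_1,\dots,Y_n$, *with bandwidth* $\tilde h=n^{-1/(2s+1)}$ *and a bounded, compactly supported kernel whose moments of orders* $1\le k<s$ *vanish. Then* $\int_I|\tilde p-p|=O_P(n^{-s/(2s+1)}+\sigma_n)$.

PROOF. (i) As $\epsilon_t$ has a density, $\sup_{|u|\ge1}|\phi(u)|<1$. As $(1+\theta)/2<1$, the number of $j\ge k$ with $a_j|u|\ge1$ exceeds $|u|^{1+2\kappa}$ for some $\kappa>0$ and all large $|u|$. This gives the bound, and hence analyticity and boundedness of the derivatives. The density of $\bar X_{t,k}$ is the convolution of the density of $a_k\epsilon_0$ with an analytic density, whose zeros are isolated. It is therefore positive.

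(ii) Let $\mathcal P_k=E(\cdot\mid\mathcal S_k)-E(\cdot\mid\mathcal S_{k-1})$. Consider a centered stationary sequence $\Lambda_t$ of functions of $\epsilon_t,\epsilon_{t-1},\dots$ with values in a Hilbert space. If $E\|\mathcal P_{t-j}\Lambda_t\|^2\le\gamma_j^2$, then orthogonality gives

$$E\Big\|\frac1n\sum_{t=1}^n\Lambda_t\Big\|^2\le\frac1{n^2}\sum_{k\le n}\Big(\sum_{t=1}^n\gamma_{t-k}\Big)^2, \tag{3.1}$$

where $\gamma_j=0$ for $j<0$.

Put $\phi_j(u)=\prod_{k<j}\phi(a_ku)$. By (A2), there is $j_0$ with $\int(1+u^2)|\phi_{j_0}(u)|du<\infty$. Take

$$\Lambda_t(x)=1\{X_t\le x\}-F(x)+X_tf(x)$$

as an element of $L^2(\mathbb R)$. It has finite second moment. Its Fourier transform is $i/u$ times $e^{iuX_t}-\phi_\infty(u)-iu\phi_\infty(u)X_t$. With $\epsilon=\epsilon_{t-j}$, the projection $\mathcal P_{t-j}$ of the last expression is

$$\phi_j(u)\Big[\big(e^{iua_j\epsilon}-\phi(a_ju)-iua_j\epsilon\big)e^{iu\bar X_{t,j+1}}+iua_j\epsilon\big(e^{iu\bar X_{t,j+1}}-Ee^{iu\bar X_{t,j}}\big)\Big].$$

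Since $E\epsilon^4<\infty$, its root mean square is at most $Cu^2|\phi_j(u)|\,a_j(\sum_{k\ge j}a_k^2)^{1/2}$.

By Plancherel's theorem we may take $\gamma_j=Cj^{-1/2-\theta}L^2(j)$ for $j\ge j_0$, and $\gamma_j=C$ for $j<j_0$. Thus $\gamma_j\le C(j+1)^{-(1+\theta')/2}$ for any $\theta'\in(\theta,\min(2\theta,1))$. The right-hand side of (3.1) is then $O(n^{-\theta'})$.

(iii) The bias is $O(\tilde h^s)$ because $\|p\|_s\le C$. We can write $\tilde p(y)=n^{-1}\sum_t\varphi(X_t)$, where $\int|\varphi|\le C$ and $E\varphi(X_t)^2\le C/\tilde h$. For $j\ge j_0$, the density of $\sum_{k<j}a_k\epsilon_{t-k}$ has a derivative bounded uniformly in $j$. Hence $E(\mathcal P_{t-j}\varphi(X_t))^2\le Ca_j^2$.

Apply (3.1) with $\gamma_j=Ca_j+C\tilde h^{-1/2}1\{j<j_0\}$. The variance of $\tilde p(y)$ is then at most $C/(n\tilde h)+C\sigma_n^2$, uniformly in $y$. □
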